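\documentclass[10pt]{amsart}
\usepackage[letterpaper,textwidth=6in,textheight=8in,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.6em}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hull}{\mathbb H}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Scal}{\mathcal S}
\newcommand{\mm}{\mathfrak m}
\newcommand{\acc}{\bar\alpha}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Gap}{Gap}

\title[Resolution-uniform mixing]{Spectral Convergence without Force Regularity:
Resolution-Uniform Mixing of Jackson Hamiltonian Monte Carlo}
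\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hamiltonian Monte Carlo can be run on a nested Weierstrass target by replacing the divergent gradient with a Jackson quotient. Deng and Yang proved that the resulting Metropolis kernels converge under refinement, locally and in the bounded-Lipschitz metric. We prove that on a compact parameter box the transition operators converge in $L^2$ operator norm, in every dimension and for every step size and number of leapfrog steps. The profile is analytic and the dilation ratios satisfy a mild Diophantine condition. For algebraic ratios the rate is geometric. The spectral gaps have a positive limit exactly when the limiting acceptance probability vanishes nowhere, which holds under an explicit resolution-independent bound on the integration time. The convergence is then uniform over all iteration counts. On the whole positive orthant we obtain resolution-uniform mixing from warm starts, although the gap can close there. An example shows that uniform convergence of the proposal fields alone does not preserve the gap. The main tool is a smoothing estimate for leapfrog trajectories driven by a rough force.
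\end{abstract}

\maketitle

\section{Introduction}

The convergence theory of Hamiltonian Monte Carlo (HMC) rests on regularity of the map from initial momentum to final position. For a fixed number of leapfrog steps, Durmus, Moulines and Saksman \cite{DMS} prove irreducibility when the force is Lipschitz, and quantitative mixing bounds such as \cite{CDWY} depend on the Lipschitz constant. Such results give no uniform information about a sequence of models along which this constant diverges.

Deng and Yang \cite{DY} study such a sequence. Their potentials contain the Weierstrass sums
$$
W_N(x)=\sum_{n=0}^Na^n\phi(b^nx),\qquad 0<a<1<ab,
$$
and their proposals use the Jackson quotient $[W_N(cx)-W_N(x)]/[(c-1)x]$ in place of $W_N'$. They show that the sampler is exact and that its phase-space kernels converge in the bounded-Lipschitz metric on admissible compact sets \cite[Theorems 3.1 and 3.4]{DY}. They point out that a spectral gap or mixing time uniform in $N$ does not follow.

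For one-step proposals, uniformity can be obtained by comparing transition densities. Plech\'a\v c and Simpson \cite{PS} treat random-walk and modified Langevin samplers on rough landscapes in this way. With two or more leapfrog steps the final position is a rough function of the momentum, and no density comparison is at hand. Perturbation theory \cite{RS} requires a reference chain already known to contract, whereas here even ergodicity of the limit is in question. For two steps the problem is close to that of occupation measures of Weierstrass functions. Fourier decay for large lacunarity \cite{LSS} and uniform occupation bounds \cite{Liu} have recently been obtained for these. A longer trajectory composes several rough functions at dependent arguments.

This paper contains three results on the Jackson sampler. Write $P_N$ for its transition operator and $P$ for the operator at $N=\infty$. First, on a compact box and for algebraic $b,c$, Theorem~\ref{thm:norm} gives
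$$
\|P_N-P\|_{L^2\to L^2}\le Ce^{-sN}
$$
for any step size and trajectory length. Other Diophantine ratios give a stretched exponential. Second, Theorem~\ref{thm:gap} characterizes when the spectral gap survives refinement, gives an explicit sufficient condition, and extends the displayed bound to all powers of the operators. Third, Theorem~\ref{thm:orthant} gives uniform warm-start mixing on the whole orthant. Proposition~\ref{prop:examples} shows that both the structure of the field and the distinction between the two domains matter.

The proofs follow a small perturbation along a trajectory. Each step moves it to a much larger scale, so the successive increments of the force become almost independent. The factor $1/x$ in the Jackson quotient then averages over frequencies. We borrow three ideas. The oscillation dichotomy for Weierstrass functions goes back to \cite{KMY,HL,BH}. Flattening of non-concentrated measures is due to Rossi and Shmerkin \cite{RoS} and Khalil \cite{Kh}, and we combine it with frequency averaging in the manner of Baker, Khalil and Sahlsten \cite{BKS}. The link between rejection probabilities and the spectrum of a Metropolis operator is from \cite{RT,AP}.

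Section~\ref{sec:field} defines the sampler and studies the field at small scales. Section~\ref{sec:smoothing} proves the smoothing estimate, and Section~\ref{sec:dynamics} derives the main theorems and the counterexamples. Section~\ref{sec:conclusion} concludes. The appendices prove the oscillation and flattening estimates in the uniform forms that we need.

\section{Rough targets and the fine structure of the Jackson field}
\label{sec:field}

After fixing the model, we establish three properties of the increments of the field. They do not concentrate, they equidistribute on short windows, and their exponentials have spread-out spectra.

\subsection{The target family and the sampler}

Fix integers $d,L\ge1$ and numbers $h>0$, $\kappa\ne0$, $c>1$ and $0<a<1<ab$. Coordinates carry upper indices, $|\cdot|$ is the maximum norm and $|\cdot|_2$ the Euclidean norm. Scalar functions, products and quotients act on vectors coordinatewise. For $0\le N\le\infty$ put $Y_N(x)=W_N(cx)-W_N(x)$ and
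$$
U_N(x)=V(x)+\kappa\sum_{i=1}^dW_N(x^i),\qquad
G_N(x)=\nabla V(x)+\frac{\kappa Y_N(x)}{(c-1)x}.
$$
The quotient is set to zero where its denominator vanishes. We omit the index $N=\infty$. For $d=1$ these are the potentials and split fields of \cite[Section 3.2]{DY}. We assume the following throughout.
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item $\nabla V$ is Lipschitz on $\R^d$, $\phi$ is real analytic and one-periodic, and $Y$ is not Lipschitz on $\R$.
\item There are $\tau\in(0,1]$ and $C$ with the following property. If $D\ge1$ and $q_1,q_2$ are integer polynomials with degree at most $D$ and coefficients of modulus at most $e^D$, then $q_1(b)+cq_2(b)$ is zero or has modulus at least $\exp(-CD^{1/\tau})$.
\end{enumerate}

For $\phi(x)=\cos2\pi x$ the function $Y$ is never Lipschitz. Indeed, its Bohr coefficient at frequency $b^n$ has order $a^n$, which is not $O(b^{-n})$. By Liouville's inequality, (A2) holds with $\tau=1$ for algebraic $b,c$. This covers the values $b=1.4$ and $c\in\{b,\sqrt b\}$ used in \cite{DY}. For a matched ratio $c=b^k$, it holds with $\tau=1/4$ for almost every $b$. To see this, apply Borel--Cantelli to the $e^{O(D^2)}$ polynomials involved, noting that a nonzero integer polynomial of degree $n$ has modulus below $\delta<1$ only within $\delta^{1/n}$ of a root.

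The domain $\Theta$ is a compact box with nonempty interior in $(0,\infty)^d$ unless stated otherwise. The target $\pi_N$ has density proportional to $e^{-U_N}\one_\Theta$. A \emph{trajectory} $\bx=(x_0,\dots,x_L)$ is a solution of the leapfrog recursion
\begin{equation}\label{eq:leap}
x_{k+1}=T(x_k)-x_{k-1},\qquad T(x)=2x-h^2G_N(x)=B(x)+A(x)Y_N(x),
\end{equation}
where $B(x)=2x-h^2\nabla V(x)$ and $A(x)=-h^2\kappa/[(c-1)x]$. Any consecutive pair determines $\bx$. By Fubini's theorem, the measure $d\bx=dx_k\,dx_{k+1}$ does not depend on $k$. The end momenta are
$$
p_0=\frac{x_1-x_0}h+\frac h2G_N(x_0),\qquad
p_L=\frac{x_L-x_{L-1}}h-\frac h2G_N(x_L).
$$
The sampler draws a standard Gaussian $p_0$, completes the trajectory in $\R^d$, and applies the Metropolis test. Its transition operator is
\begin{equation}\label{eq:P}
P_Nf=Q_Nf+(1-\acc_N)f,\qquad
Q_Nf(x_0)=\int k_N(\bx)(\one_\Theta f)(x_L)\,dx_1,
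\end{equation}
where $\acc_N=Q_N1$ is the mean acceptance probability and
$$
k_N=(2\pi h^2)^{-d/2}\exp\left[-\max\left\{\tfrac12|p_0|_2^2,\ \tfrac12|p_L|_2^2+U_N(x_L)-U_N(x_0)\right\}\right].
$$
Reversal of trajectories shows that $P_N$ is self-adjoint on $L^2(\pi_N)$. We also write $\pi_N$ for the averaging operator, and define the absolute spectral gap by
$$
\Gap(P_N)=1-\|P_N-\pi_N\|_{L^2(\pi_N)\to L^2(\pi_N)}.
$$
Note that $d\pi_N/d\pi=1+O(a^N)$ uniformly. The letters $C$ and $s$ denote large and small positive constants. They may change from line to line and depend on the fixed data, but never on $N$.

\subsection{Oscillation and non-concentration}

Put $\beta=-\log a/\log b\in(0,1)$ and $\Lambda=(ab)^N$. The modulus of continuity at resolution $N$ is
\begin{equation}\label{eq:omega}
\omega(r)=\min\{r^\beta,\Lambda r\},\qquad
t\,\omega(r)\le\omega(tr)\le t^\beta\omega(r)\quad(0<t\le1).
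\end{equation}
Its two branches meet at $r=b^{-N}$. We write $\Delta_vf=f(\cdot+v)-f$.

Let $\Hull$ be the closure of $\{(b^ny,cb^ny)_{n\ge0}\bmod1:y\in\R\}$ in the infinite torus. Each $Y_N$ extends continuously to this compact group. Haar measure is the weak limit of the uniform laws on $[0,H]$ as $H\to\infty$. For $y\in\Hull$, the function $Y_N(y+\cdot)$ is a uniform limit of real translates of $Y_N$.

A continuous nonconstant function $F$ on a compact interval is \emph{$M$-regular} if, for all subintervals $I'\subset I$,
$$
M^{-1}\left(\frac{|I'|}{|I|}\right)^{M}\osc_IF\le\osc_{I'}F\le M\left(\frac{|I'|}{|I|}\right)^{1/M}\osc_IF.
$$
This property is invariant under affine changes of the argument and the value. Since $F(I)$ is an interval of length $\osc_IF$, it is also preserved by composition, with a new constant depending only on the old ones.

\begin{lemma}[Uniform oscillation estimates]\label{lem:osc}
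There are constants $C_0,s_0,M,N_0$ and $m\ge2$ such that the following hold for $N_0\le N\le\infty$.
\begin{enumerate}
\item $|\Delta_vY_N|+|\Delta_vW_N|\le C\omega(|v|)$. For finite $N$, $|Y_N''|\le C\Lambda b^N$.
\item Every interval $I$ with $C_0b^{-N}\le|I|\le1$ contains points $x<x+2t$ with $|\Delta_t^2Y_N(x)|\ge s|I|^\beta$.
\item For $y\in\Hull$, the function $Y_N(y+\cdot)$ is $M$-regular on intervals of length at most one.
\item Let $N<\infty$, $|v|\le s_0b^{-N}$ and $t\in\R$. The set $\{y:|\Delta_vY_N(y)/v-t|<\delta\Lambda\}$ has relative measure at most $C\delta^{1/m}$ in $\Hull$ and in every interval of length at least $b^{-N}$. For $v=0$ the quotient means $Y_N'$.
\item If $|I|\le1$, then $\{y:\osc_IY_N(y+\cdot)<\delta\omega(|I|)\}$ has Haar measure at most $C\delta^{1/m}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Flattening]\label{lem:flat}
Let $F$ be $M$-regular with oscillation $\rho$, and let $\sigma$ be its law under the uniform distribution. For $\epsilon>0$ and $X\ge1$, the set
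$\{|\eta|\le X/\rho:|\hat\sigma(\eta)|>X^{-s}\}$
is covered by $CX^\epsilon$ intervals of length $1/\rho$. Here $s$ and $C$ depend only on $M$ and $\epsilon$.
\end{lemma}

Both lemmas are proved in the appendices. We also use the standard \emph{porosity argument}. Divide a cube in $\R^n$ repeatedly into $k^n$ equal children. Suppose that each cube $Q$ in the first $i$ generations has $\osc_QF>4\epsilon$, and that $F$ oscillates by at most $\frac14\osc_QF$ on each child of $Q$. A child containing a point where $|F-t|\ge\frac12\osc_QF$ then misses $\{|F-t|\le\epsilon\}$. This set therefore has relative measure at most $(1-k^{-n})^i$. In particular, for $F$ that is $M$-regular on $I$,
\begin{equation}\label{eq:porous}
|\{x\in I:|F(x)-t|\le\delta\osc_IF\}|\le C\delta^s|I|.
\end{equation}

\subsection{Equidistribution of increments}

The next lemma is the only place where (A2) is used.

\begin{lemma}[Short-window equidistribution]\label{lem:equi}
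Let $|v|\le r\le1$ and $H\ge2$. Let $I$ be an interval of length at least $H\max\{r,b^{-N}\}$. The laws of $\Delta_vY_N(y)/\omega(r)$ for $y$ uniform on $I$ and for $y$ Haar distributed are within $C\exp[-s(\log H)^\tau]$ in $1$-Wasserstein distance.
\end{lemma}

\begin{proof}
Put $n_0=\min\{N,\lfloor\log_b(1/r)\rfloor\}$. Then $b^{-n_0}\asymp\max\{r,b^{-N}\}$ and $\omega(r)\asymp(ab)^{n_0}r$. Expand $f(y)=\Delta_vY_N(b^{-n_0}y)/\omega(r)$ using the Fourier series of $\phi$. The terms with frequencies $kb^{n-n_0}$ and $kcb^{n-n_0}$ have coefficients bounded by
$$
C|\hat\phi(k)|\,a^n\min\{1,|k|b^nr\}/\omega(r)\le Ce^{-s(|k|+|n-n_0|)}.
$$
Keeping $|k|,|n-n_0|\le D$ gives $f_D$ with $|f-f_D|\le Ce^{-sD}$.

Let $F$ be $1$-Lipschitz with $F(0)=0$. On a fixed interval containing the ranges of all $f_D$, its Bernstein polynomial $F_D$ of degree $\lceil e^D\rceil$ approximates it within $Ce^{-D/2}$. The trigonometric polynomial $F_D(f_D)$ is bounded by $C$, and hence so are its coefficients. Its frequencies have the form $b^{-D}[q_1(b)+cq_2(b)]$, with degrees at most $2D$ and coefficients at most $e^{3D}$. They are bounded by $e^{CD}$. By (A2), distinct numbers of this form are $\exp(-CD^{1/\tau})$-separated, so there are at most $\exp(CD^{1/\tau})$ of them. The average of $F_D(f_D)$ over $b^{n_0}I$ thus differs from its mean by at most $\exp(CD^{1/\tau})/H$. Take $D=\lfloor s(\log H)^\tau\rfloor$ with $s$ small.
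\end{proof}

\subsection{Spreading of the spectrum}

For $\zeta\in\R$, Bochner's theorem gives a probability measure $\mm_\zeta$ with
$$
\Gamma_\zeta(v):=\int_\Hull e^{i\zeta\Delta_vY_N(y)}\,dy=\int e^{i\eta v}\,\mm_\zeta(d\eta).
$$
Let $\Omega(\zeta,r)$ be the largest $\mm_\zeta$-mass of an interval of length $1/r$. Integration against the Fej\'er kernel gives, for any probability measure $\nu$ on $\R$,
\begin{equation}\label{eq:fejer}
\Omega(\zeta,r)\le\frac Cr\int_0^r|\Gamma_\zeta(v)|\,dv,\qquad
\frac1\lambda\int_{-\lambda}^\lambda|\hat\nu|^2\le C(\nu\otimes\nu)\{|z-z'|\le1/\lambda\}.
\end{equation}

\begin{lemma}[Spectral spreading]\label{lem:spread}
There is $\gamma>0$ such that, for $N\ge N_0$, $0<r\le1$ and $\lambda>0$,
$$
\mm_\zeta\{|\eta|>1/r\}\le C|\zeta|\omega(r),\qquad
\frac1\lambda\int_{-\lambda}^\lambda\Omega(\zeta,r)\,d\zeta\le C[\lambda\omega(r)]^{-\gamma}.
$$
\end{lemma}

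\begin{proof}
The first bound follows from $|1-\Gamma_\zeta(v)|\le C|\zeta|\omega(|v|)$ and the truncation inequality for characteristic functions. For the second we may assume that $K=\lambda\omega(r)$ is large.

Suppose that $r\ge K^{1/4}b^{-N}$. In the definition of $\Gamma_\zeta$, replace $y$ by $y+t$ and average over $t\in[0,r]$. By \eqref{eq:fejer} and Cauchy--Schwarz, the square of the left side is at most $C$ times the supremum over real $y$ of the relative measure of $\{|F|\le1/\lambda\}$ in $[0,r]^3$, where
$$
F(v,t,t')=\Delta_vY_N(y+t)-\Delta_vY_N(y+t').
$$
The mixed difference of $F$ in $v$ and $t$, both with step $e$, is $\Delta_e^2Y_N(y+t+v)$. By Lemma~\ref{lem:osc}(i) and (ii), $F$ has oscillation comparable to $\rho^\beta$ on every subcube of side $\rho\ge C_0b^{-N}$. The porosity argument applies down to side $CrK^{-1/4}$ and gives the bound $CK^{-s}$.

If $r<K^{1/4}b^{-N}$, put $r'=K^{-1/2}r\le s_0b^{-N}$. Then $\Omega(\zeta,r)\le\Omega(\zeta,r')$ and $\lambda\Lambda r'\ge K^{1/2}$. For $0<v\le r'$, Lemma~\ref{lem:osc}(iv) and \eqref{eq:fejer} give
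$\lambda^{-1}\int_{-\lambda}^\lambda|\Gamma_\zeta(v)|^2d\zeta\le C(\lambda\Lambda v)^{-1/m}$.
Average over $v$ and use Cauchy--Schwarz.
\end{proof}

\section{High-frequency smoothing along leapfrog trajectories}
\label{sec:smoothing}

We now show that averaging over the momentum damps rapidly oscillating functions of the endpoint, uniformly in $N$. We first identify the joint law of two nearby endpoints. We then treat the steps taken below the cutoff $b^{-N}$, and finally sum over frequencies.

\subsection{Tame trajectories and the cascade of scales}

Let $R\ge2$. We write $X\lesssim X'$ for $X\le R^CX'$, with $C$ independent of $R$. A trajectory is \emph{$R$-tame} if $R^{-1}\le|x_k^i|\le R$ for all $i,k$. An \emph{$R$-weight} is a function $w$ from trajectories to $[0,1]$ that vanishes off the $R$-tame ones and satisfies
$$
|w(\bx)-w(\bx')|\le R\,\omega(|\bx-\bx'|).
$$
Using a pair of coordinates that contains $x_k$, we see that
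\begin{equation}\label{eq:volume}
\int_{\{2R\text{-tame}\}}|g(x_k)|\,d\bx\lesssim\|g\|_1.
\end{equation}

Given $0<\ell<1$, define
$$
r_L=\ell,\qquad\omega(r_k)=r_{k+1},\qquad q=\ell/\omega(\ell)=\max\{\ell^{1-\beta},\Lambda^{-1}\}.
$$
Then $r_k\le qr_{k+1}$ and $\ell\le q$. Whenever these scales are used we assume
\begin{equation}\label{eq:standing}
q\le R^{-C_*}
\end{equation}
for a sufficiently large constant $C_*$. In particular, $N\ge N_0$.

Near a tame point, $|T(x)-T(x')|\lesssim\omega(|x-x'|)$. Suppose that two consecutive points of an $R$-tame trajectory are moved by at most $\rho\lesssim q^{1/2}$. By induction, the points $i$ places away in either direction move by
\begin{equation}\label{eq:propagate}
\lesssim\omega^{\circ i}(\rho)\lesssim q^s,
\end{equation}
where $\omega^{\circ i}$ is the $i$th iterate. The trajectory stays $2R$-tame, and $w$ and all $A(x_k)$ change by $\lesssim q^s$. Every perturbation in this section is of this size.

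Let $j$ be the least index in $\{1,\dots,L-1\}$ with $r_j\ge q^{1/2}b^{-N}$, and put $j=L$ if there is none. For $N=\infty$ we have $j=1$. Let $\bx^u$ be the trajectory through $(x_{j-1},x_j+u)$. The maps $\bx\mapsto\bx^u$ form a group preserving $d\bx$. For $|u|\le r_j$ we compare $\bx^u-\bx$ with the recursion
\begin{equation}\label{eq:model}
v_j=u,\qquad v_{k+1}=A_k\,\Delta_{v_k}Y_N(y_k)\quad(j\le k<L).
\end{equation}
If $|A_k|\lesssim1$, then $|v_k|\lesssim r_k$. Lemma~\ref{lem:osc}(i) and \eqref{eq:omega} also give the following stability property.
\begin{itemize}[leftmargin=2.6em]
\item[(S)] Let $\delta\le1$. Change each $A_k$ by $\lesssim\delta$, translate each $y_k$ by $\lesssim\delta r_k$, and add an error $\lesssim\delta r_k$ to each $v_k$. Then $v_L$ changes by $\lesssim\delta^{\beta^L}\ell$.
\end{itemize}
By \eqref{eq:leap}, the true differences $x_k^u-x_k$ satisfy \eqref{eq:model} with $A_k=A(x_k)$ and $y_k=x_k$, up to an error $\lesssim r_k\le qr_{k+1}$ in the equation for $v_{k+1}$. For these data, therefore,
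\begin{equation}\label{eq:shadow}
|x_L^u-x_L-v_L|\lesssim q^s\ell.
\end{equation}

\subsection{The law of two nearby endpoints}

Let $t,t'$ be independent and uniform on $[0,r_j]^d$, and put $u=t'-t$. For a tame $\bx$, let $\nu_\bx$ be the law of $v_L/\ell$ in \eqref{eq:model} when $A_k=A(x_k)$ and all coordinates of all $y_k$ are Haar distributed, independently of each other and of $u$. Given an $R$-weight $w$ and $x_*\in\R^d$, set
$$
\mu=\int_{\{x_L=x_*\}}w(\bx)\,\nu_\bx\,dx_{L-1}.
$$
This measure has mass $\lesssim1$ and is supported in $\{|v|\lesssim1\}$.

\begin{proposition}[Two-point law]\label{prop:two}
We have $|\hat\mu(\xi)|\lesssim|\xi|^{-s}$ for $|\xi|\ge1$. Moreover, if $F(z,v)$ is $1$-Lipschitz, bounded by one, and zero for $|z|>R$, then
$$
\left|\ell^{-d}\,\E\!\int w(\bx)F\Big(\frac{x_L-x_*}\ell,\frac{x_L^u-x_L}\ell\Big)d\bx-\iint F\,dz\,\mu(dv)\right|
\lesssim e^{-s(\log(1/q))^\tau}.
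$$
\end{proposition}

\begin{proof}
\emph{Fourier decay.} If $j=L$, then $v_L=u$ and the decay is clear. Let $j<L$ and choose $i$ with $K:=|\xi|=|\xi^i|$. We may assume that $K$ exceeds any fixed power of $R$. The coordinates are independent under $\nu_\bx$, so it suffices to consider the $i$th one. We omit the upper index. Recall that $1\lesssim|A_k|\lesssim1$.

Condition on $t,y_j,\dots,y_{L-2}$. By Lemma~\ref{lem:osc}(iii), the function $t'\mapsto v_{L-1}$ is regular, with a constant independent of $R$ and of the $A_k$. Let $\sigma$ be its law and $\rho$ its oscillation. Apply Lemma~\ref{lem:osc}(v) successively to $y_j,\dots,y_{L-2}$ with $\delta=K^{-1/(4L)}$. Outside an event of probability $CK^{-s}$, this gives
$$
K^{-1/2}r_{L-1}\le\rho\le Kr_{L-1}.
$$
Put $\zeta=\xi A_{L-1}/\ell$, so that $|\zeta|\le K^2/\ell$. The conditional characteristic function of $v_L/\ell$ at $\xi$ is
$\int\Gamma_\zeta\,d\sigma=\int\hat\sigma\,d\mm_\zeta$.
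For $X=K^{1+3/\beta}$, Lemma~\ref{lem:spread} gives $\mm_\zeta\{|\eta|>X/\rho\}\le C/K$. Lemma~\ref{lem:flat}, with $\epsilon$ chosen so that $X^\epsilon=K^{\gamma/4}$, now yields
$$
|\hat\nu_\bx(\xi)|\le CK^{-s}+CK^{\gamma/4}\,\Omega\big(\xi^iA(x^i_{L-1})/\ell,\ K^{-1/2}r_{L-1}\big).
$$
The right side depends on $\bx$ only through $x^i_{L-1}$. Since $|A'|\gtrsim1$ on the tame set, we can change variables from $x^i_{L-1}$ to $\zeta$. Lemma~\ref{lem:spread} with $\lambda=R^CK/\ell$ bounds the integral of $\Omega$ by $R^CK^{-\gamma/2}$. This proves the decay.

\emph{Decoupling.} For $j\le k\le L$ let
$$
I_k=\ell^{-d}\,\E\!\int w(\bx)F\big((x_L-x_*)/\ell,\ v_L/\ell\big)\,d\bx,
$$
where $A_i=A(x_i)$, the $y_i$ with $i<k$ are Haar distributed, and $y_i=x_i$ for $i\ge k$. All errors below are supported on $2R$-tame trajectories with $|x_L-x_*|\lesssim\ell$. This set has measure $\lesssim\ell^d$, which cancels the prefactor. By \eqref{eq:shadow}, $I_j$ differs from the first term in the statement by $\lesssim q^s$.

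To compare $I_k$ with $I_{k+1}$, fix $u$, the Haar variables $y_j,\dots,y_{k-1}$, and $x_{k+1}$. Divide the $x_k$-space into cubes of side $r_k/q$, and consider a cube that contributes. As $x_k$ ranges over it, $w$ and all $A_i$ vary by $\lesssim q^s$. The point $x_{k+2}$, if present, moves by at most $r_k/q\le qr_{k+2}$. By \eqref{eq:propagate}, every $x_i$ with $i>k$ moves by $\lesssim q^sr_i$. By (S), we may freeze $w$, $x_L$, the $A_i$, and the $y_i$ with $i>k$, at a cost $\lesssim q^s$.

Now $v_k$ is constant on the cube. The integrand depends on $x_k$ only through $\Delta_{v_k}Y_N(x_k)/r_{k+1}$, and by (S) this dependence is H\"older with norm $\lesssim1$. Since $r_k\ge q^{1/2}b^{-N}$, Lemma~\ref{lem:equi} applies in each coordinate with $r=R^Cr_k$ and $H=q^{-1/2}$. We may thus replace $y_k=x_k$ by an independent Haar variable. After unfreezing, we obtain $|I_k-I_{k+1}|\lesssim e^{-s(\log(1/q))^\tau}$.

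Finally, write $I_L$ in the coordinates $(x_{L-1},x_L)$. Replacing $x_L$ by $x_*$ in $w$ and in the $A_i$ costs $\lesssim q^s$ and gives $\iint F\,dz\,d\mu$.
\end{proof}

\subsection{Passage through the scales below the cutoff}

When $j>1$, the shift $\bx\mapsto\bx^t$ changes $x_0$. In that case the first $j-1$ steps are almost linear, so a shift of $x_j$ can be imitated by a shift of $x_1$.

\begin{lemma}[Approximate shift invariance]\label{lem:transfer}
Let $w$ be an $R$-weight, $K\ge1$, $|g|\le1$, $\Lip g\le K/\ell$ and $|t|\le r_j$. For every $x_0$,
$$
\left|\int w(\bx)\,[g(x_L)-g(x_L^t)]\,dx_1\right|\lesssim Kq^s.
$$
\end{lemma}

\begin{proof}
For $j=1$, translate $x_1$ and use $|w(\bx^{-t})-w(\bx)|\lesssim q^s$. Let $j\ge2$, so that $N<\infty$. Take an $R$-tame $\bar\bx$ starting at $x_0$, and let $|x_1-\bar x_1|\le\rho$. Put $D_k=\prod_{1\le i<k}A(\bar x_i)Y_N'(\bar x_i)$. Taylor's formula, Lemma~\ref{lem:osc}(i) and induction give $|x_k-\bar x_k|\lesssim\Lambda^{k-1}\rho$ and
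\begin{equation}\label{eq:linear}
|x_k-\bar x_k-D_k(x_1-\bar x_1)|\lesssim\Lambda^{k-1}\rho\,\big(\Lambda^{-1}+b^N\Lambda^{k-2}\rho\big).
\end{equation}

\emph{Small slopes are rare.} Let $E_k(\delta)$ be the set of $x_1$ for which $\bx$ is $R$-tame and some coordinate of one of $Y_N'(x_1),\dots,Y_N'(x_k)$ has modulus below $\delta\Lambda$. We claim that $|E_k(\delta)|\lesssim\delta^s$ for $\Lambda^{-1}\le\delta\le1$. For $k=1$ this is Lemma~\ref{lem:osc}(iv).

For $k\ge2$ put $\delta'=\delta^{1/(2km)}$, and divide the $x_1$-space into cubes of side $\rho=b^{-N}\Lambda^{1-k}$. Consider a cube containing a tame $\bar x_1\notin E_{k-1}(\delta')$. Each coordinate of $\bar x_k+D_k(x_1-\bar x_1)$ is uniform on an interval of length $\gtrsim(\delta')^kb^{-N}$. The error in \eqref{eq:linear} is $\lesssim b^{-N}\Lambda^{-1}$, and it changes $Y_N'/\Lambda$ by $\lesssim\delta$. By Lemma~\ref{lem:osc}(iv), the slope at $x_k$ is small on a proportion $\lesssim(\delta')^{-k}\delta^{1/m}$ of the cube. Hence $|E_k(\delta)|\lesssim|E_{k-1}(\delta')|+\delta^{1/(2m)}$, and the claim follows by induction.

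\emph{Shifting a box.} Take $\delta=q^{1/(8L)}$ and use cubes of side $\rho=\delta^{-L}r_1$. The cubes whose tame points all lie in $E_{j-1}(\delta)$ contribute $\lesssim\delta^s$ in total. In any other cube choose a tame $\bar x_1\notin E_{j-1}(\delta)$. Since $r_{j-1}<q^{1/2}b^{-N}$, we have $r_k=\Lambda^{k-1}r_1$ for $k\le j$. By \eqref{eq:linear},
$$
|x_{j-1}-\bar x_{j-1}|+|x_j-\bar x_j-D_j(x_1-\bar x_1)|\lesssim q^{1/4}r_j.
$$
Regard $g(x_L)$ and $g(x_L^t)$ as functions of $(x_{j-1},x_j)$. Replace this pair by $(\bar x_{j-1},\bar x_j+D_j(x_1-\bar x_1))$, and freeze $w$. By \eqref{eq:propagate}, the integrand changes by $\lesssim Kq^s$. What remains is the difference between the averages of one bounded function over a box and over its translate by $t$. The sides of the box are $\gtrsim r_j/\delta$, so this difference is $\lesssim\delta$.
\end{proof}

\subsection{The smoothing estimate}

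Fix an orthonormal tensor basis of compactly supported $C^1$ wavelets \cite{Dau}. Let $\Pi_n$, $n\ge1$, project onto the wavelets of scale $2^{-n}$, and let $\Pi_0$ project onto the complementary scaling space. These projections and their partial sums $\Pi_{\le n}$ are uniformly bounded on $L^1$ and $L^\infty$. Functions in the range of $\Pi_{\le n}$ satisfy
$$
\|\nabla g\|_p\le C2^n\|g\|_p,\qquad\|g\|_\infty\le C2^{nd/2}\|g\|_2.
$$
Every wavelet has a factor of mean zero. So if $g=\Pi_ng$ with $n\ge1$, then
\begin{equation}\label{eq:div}
g=\operatorname{div}\tilde g,\qquad\|\tilde g\|_2\le C2^{-n}\|g\|_2.
\end{equation}

Let $K_*$ be a large constant, and put
$$
K_n=\exp\big(s_1\min\{n,N\}^\tau\big),\qquad K_*\le K\le K_n,\qquad\ell=K2^{-n}.
$$
For small $s_1$ we have $\ell\le2^{-n/2}$, and so $q\le e^{-s\min\{n,N\}}$. Decreasing $s_1$, we arrange that the errors $Kq^s$ and $K^{d+1}e^{-s(\log(1/q))^\tau}$ arising below are at most $1/K$.

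A \emph{block} is a real function $g=\Pi_ng$ supported in some cube $\{|x-x_*|\le\ell\}$. Grouping the wavelets along a grid of mesh $\ell$ writes any real $\Pi_ng$ as an orthogonal sum of blocks. Put $\Scal g(\bx)=\E\,g(x_L^t)$, with $t$ uniform on $[0,r_j]^d$.

\begin{lemma}[Local smoothing]\label{lem:block}
Under \eqref{eq:standing}, every block and every $R$-weight satisfy
$\int w\,|\Scal g|^2d\bx\lesssim K^{-s}\|g\|_2^2$.
\end{lemma}

\begin{proof}
Let $\|g\|_2=1$. By the group property, the integral equals $\E\int w(\bx^{-t})g(x_L)g(x_L^u)\,d\bx$. By \eqref{eq:volume}, replacing $w(\bx^{-t})$ by $w(\bx)$ costs $\lesssim q^s$. The function $F(z,v)=g(x_*+\ell z)g(x_*+\ell z+\ell v)$ has supremum and Lipschitz constant at most $CK2^{nd}$. By Proposition~\ref{prop:two}, the integral is, up to an error $\lesssim1/K$,
$$
\iint g(x)g(x+\ell v)\,dx\,\mu(dv)=(2\pi)^{-d}\int|\hat g(\xi)|^2\hat\mu(\ell\xi)\,d\xi.
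$$
Where $|\xi|\ge2^nK^{-1/2}$, we have $|\hat\mu(\ell\xi)|\lesssim K^{-s}$. By \eqref{eq:div}, the remaining frequencies carry at most $C/K$ of the mass of $|\hat g|^2$.
\end{proof}

\begin{proposition}[Resolution-uniform smoothing]\label{prop:smooth}
For an $R$-weight $w$, let $\Qcal_wg(x_0)=\int w(\bx)g(x_L)\,dx_1$. For every integer $1\le n\le N$, with $N=\infty$ allowed,
$$
\|\Qcal_w(I-\Pi_{\le n})\|_{L^2\to L^2}\lesssim e^{-sn^\tau}.
$$
\end{proposition}

\begin{proof}
We first show that, for all $n\ge1$,
\begin{equation}\label{eq:level}
\|\Qcal_w\Pi_n\|\lesssim e^{-s\min\{n,N\}^\tau}.
\end{equation}
Take $K=K_n$. If $K_n<K_*$ or \eqref{eq:standing} fails, this follows from $\|\Qcal_w\|\lesssim1$. Otherwise consider the operator
$$
g\mapsto\Qcal_w\Pi_ng-\int w\,\Scal\Pi_ng\,dx_1.
$$
Its norm is $\lesssim1/K$ on $L^\infty$ by Lemma~\ref{lem:transfer}, and $\lesssim1$ on $L^1$ by \eqref{eq:volume}. By interpolation it is $\lesssim K^{-1/2}$ on $L^2$. Since $|x_L^t-x_L|\lesssim\ell$, at most $R^C$ blocks of $\Pi_ng$ contribute to $\Scal\Pi_ng$ at a given tame trajectory. Cauchy--Schwarz and Lemma~\ref{lem:block} give
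$\|\int w\,\Scal\Pi_ng\,dx_1\|_2^2\lesssim K^{-s}\|g\|_2^2$.
This proves \eqref{eq:level}. Summation handles all levels up to $N$, and all levels if $N=\infty$.

Let $N<\infty$, $f=\Pi_if$, $g=\Pi_kg$ and $k>i$. In
$$
\langle f,\Qcal_wg\rangle=\int w\,f(x_0)g(x_L)\,dx_{L-1}dx_L,
$$
insert \eqref{eq:div} and integrate by parts in $x_L$. The derivatives of $w$ and $x_0$ are $\lesssim e^{CN}$ on the support of $w$. With \eqref{eq:volume}, this gives $\|\Pi_i\Qcal_w\Pi_k\|\lesssim e^{CN}2^{-|i-k|}$. The case $i>k$ is symmetric. For $k>N$ we thus have
$$
\|\Pi_i\Qcal_w\Pi_k\|\lesssim\min\{e^{-sN^\tau},e^{CN}2^{-|i-k|}\}.
$$
Schur's test gives $\|\Qcal_w(I-\Pi_{\le N})\|\lesssim Ne^{-sN^\tau}$, which completes the proof.
\end{proof}

\section{Resolution-uniform Metropolized dynamics}
\label{sec:dynamics}

The smoothing estimate reduces convergence of the transition operators to convergence on slowly varying functions. Its local form also excludes nontrivial invariant sets. Together these facts control the spectral gap.

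\subsection{Convergence in operator norm}

We first remove the restriction to tame trajectories.

\begin{lemma}[Exceptional trajectories]\label{lem:exception}
Let $x_0\in\Theta$, let $p_0$ be standard Gaussian, and let $2\le R\le e^{sN}$. Outside an event of probability $CR^{-s}$, the trajectory is $R$-tame and $\operatorname{dist}(x_L,\partial\Theta)>1/R$.
\end{lemma}

\begin{proof}
Take $N=\infty$ first. We prove by induction that $\Prob(|x_k^i-z|\le\epsilon)\le C\epsilon^s$ for $1\le k\le L$, uniformly in $x_0$, $i$ and $z$. This suffices, because a trajectory with $|p_0|\le R$ and all coordinates of modulus at least $1/R$ is bounded by $CR$.

The point $x_1$ is Gaussian. For $k\ge2$, the induction hypothesis shows that $x_0,\dots,x_{k-1}$ are $R$-tame outside probability $CR^{-s}$. Use the scales of Section~\ref{sec:smoothing} with $k$ in place of $L$ and $\ell=\epsilon^{1/2}$. Divide the $x_1$-space into cubes of side $r_1$. On a cube containing such a tame point $\bar x_1$, estimate \eqref{eq:shadow} approximates $x_k^i-\bar x_k^i$ by $v_k^i$ within $R^Cq^s\ell$. By Lemma~\ref{lem:osc}(ii) and (iii), $v_k^i$ is a regular function of $x_1^i$ with oscillation $\gtrsim\ell$. By \eqref{eq:porous}, the total probability is at most $CR^{-s}+R^Cq^s$. Take $R$ to be a small power of $1/\epsilon$.

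For finite $N$, we have $|G_N-G|\lesssim a^N$ near tame points, and $G$ is H\"older there. The trajectories at resolutions $N$ and $\infty$ with the same initial data therefore differ by
\begin{equation}\label{eq:close}
\lesssim e^{-sN}
\end{equation}
whenever one of them is $2R$-tame and $R\le e^{s'N}$ with $s'$ small. This holds whether the common data are $(x_0,p_0)$ or $(x_0,x_1)$. The assertion follows from the case $N=\infty$.
\end{proof}

\begin{theorem}[Operator-norm convergence]\label{thm:norm}
Assume \textup{(A1)} and \textup{(A2)}, and let $\Theta\subset(0,\infty)^d$ be a compact box. For every $h>0$ and $L\ge1$ there are $C,s>0$ such that, for all $N$,
$$
\|P_N-P\|_{L^2(\pi)\to L^2(\pi)}+\sup_\Theta|\acc_N-\acc|+|\Gap(P_N)-\Gap(P)|\le Ce^{-sN^\tau}.
$$
Moreover, $\acc$ is continuous, $Q$ is compact, and the essential spectrum of $P$ is $\{1-\acc(x):x\in\Theta\}$.
\end{theorem}

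\begin{proof}
We may take $N$ large. The norms of $L^2(\pi_N)$ and $L^2(\Theta)$ are uniformly equivalent. Let $\chi_R$ be a $CR$-Lipschitz cutoff equal to one on $R$-tame trajectories and to zero off the $2R$-tame ones. By Lemma~\ref{lem:osc}(i), $w_N=\chi_Rk_N$ is a fixed multiple of an $R^C$-weight.

The operator $Q_N-\one_\Theta\Qcal_{w_N}\one_\Theta$ preserves positivity and is dominated by $Q_N$. Its norm is at most $C$ on $L^1$ by invariance of $\pi_N$, and at most $CR^{-s}$ on $L^\infty$ by Lemma~\ref{lem:exception}. Its norm on $L^2$ is therefore at most $CR^{-s}$.

By \eqref{eq:close}, the weights and endpoints at resolutions $N$ and $\infty$ differ by $\lesssim e^{-sN}$ as functions of $(x_0,x_1)$. Also $\|\Pi_{\le n}g\|_{C^1}\le C2^{n(1+d/2)}\|g\|_2$. Together with Proposition~\ref{prop:smooth}, this gives
$$
\|Q_N-Q\|\le CR^{-s}+R^Ce^{-sn^\tau}+R^C2^{n(1+d/2)}e^{-sN}\qquad(n\le N).
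$$
Choose $n=\lfloor s'N\rfloor$ and then $R=e^{s''N^\tau}$, with $s'$ and $s''$ small. The right side is at most $Ce^{-sN^\tau}$.

Outside the exceptional event of Lemma~\ref{lem:exception}, the two endpoints lie on the same side of $\partial\Theta$, and the two acceptance probabilities differ by $\lesssim e^{-sN}$. This bounds $\sup|\acc_N-\acc|$, and \eqref{eq:P} gives the bound on $P_N-P$. The bound on the gaps follows since $d\pi_N/d\pi=1+O(a^N)$.

For each $x_0$, almost every limiting trajectory has no zero coordinate and ends off $\partial\Theta$. Thus $\acc$ is continuous by dominated convergence. The operator $Q$ is a norm limit of the finite-rank operators $\one_\Theta\Qcal_{w_\infty}\Pi_{\le n}\one_\Theta$, so it is compact. Weyl's theorem identifies the essential spectrum.
\end{proof}

\subsection{Invariant sets and the uniform spectral gap}

Compactness leaves open the possibility of finitely many intermingled invariant sets. We have no lower bound on a limiting transition density, so we exclude such sets by rescaling.

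\begin{lemma}[Local rigidity]\label{lem:rigid}
Let $N=\infty$, and let $\bar\bx$ be a trajectory with no zero coordinate. Let $f,f_0:\R^d\to\{0,1\}$ be measurable, with $f(x_L)=f_0(x_0)$ for almost every trajectory near $\bar\bx$. Then $f$ is almost everywhere constant near $\bar x_L$.
\end{lemma}

\begin{proof}
Choose a weight $w=\chi_1(x_{L-1})\chi_2(x_L)$ supported well inside the given neighborhood, with $\int\chi_1>0$ and $\chi_2=1$ on a cube $O$ centered at $\bar x_L$. Here $R$ is fixed, and constants may depend on it. Since $j=1$, the shifts preserve $x_0$. So for each small $t$,
\begin{equation}\label{eq:invariant}
f(x_L^t)=f(x_L)\quad\text{for almost every $\bx$ near the support of $w$.}
\end{equation}

Let $g$ be a block of high level $n$ supported in $O$. Change variables from $\bx$ to $\bx^t$, use \eqref{eq:invariant}, and average over $t$. This gives
$$
\langle f,g\rangle\int\chi_1=\int w\,f(x_L)g(x_L)\,d\bx=\int w\,f(x_L)\,\Scal g\,d\bx+O(q^s\|g\|_1).
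$$
The function $w\Scal g$ is supported on a set of measure $O(\ell^d)$. By Lemma~\ref{lem:block}, $|\langle f,g\rangle|\le CK^{-s}\ell^{d/2}\|g\|_2$. In particular, each block $g$ of $\Pi_nf$ supported in $O$ satisfies
\begin{equation}\label{eq:local}
\|g\|_2^2\le CK^{-s}\ell^d\qquad(K_*\le K\le K_n).
\end{equation}

Suppose that $f$ is not almost everywhere constant on the concentric cube $O'$ of half the size. By the density theorem and continuity of averages, for every large $i$ there is $z_i\in O'$ such that $f_i(z)=f(z_i+2^{-i}z)$ has mean $1/2$ on $[0,1]^d$. The levels $n\le i+k$ of $f$ contribute to $f_i$ a bounded function with Lipschitz constant $C2^k$. For the other levels use \eqref{eq:local} with $K=\min\{2^{n-i},K_n\}$. On a fixed cube their contribution has $L^2$ norm at most
$$
C\sum_{n>i+k}\big(2^{-s(n-i)}+K_n^{-s}\big),
$$
which tends to zero as $k\to\infty$, uniformly in $i$. A subsequence of $(f_i)$ therefore converges in $L^2_{\rm loc}$. The limit $f_*$ takes values in $\{0,1\}$ and has mean $1/2$ on $[0,1]^d$.

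Apply Proposition~\ref{prop:two} with $\ell=2^{-i}$ and $x_*=z_i$. Along a further subsequence, the measures $\mu$ converge weakly to a compactly supported $\mu_*$. It has mass $\int\chi_1>0$, and $\hat\mu_*$ vanishes at infinity. Let $\lambda_i$ be the image of $\ell^{-d}w\,d\bx\otimes\operatorname{law}(u)$ under
$(z,v)=((x_L-z_i)/\ell,(x_L^u-x_L)/\ell)$.
Since $R$ may be enlarged without changing $\mu$, the proposition shows that $\lambda_i\to dz\otimes\mu_*$ vaguely.

Under $\lambda_i$, the variable $v$ is uniformly bounded. By \eqref{eq:volume}, both $z$ and $z+v$ have uniformly bounded densities. By \eqref{eq:invariant}, $f_i(z+v)=f_i(z)$ almost everywhere. For a continuous cutoff $\chi\ge0$ and a continuous $\tilde f$, it follows that
$$
\int\chi(z)\,|\tilde f(z+v)-\tilde f(z)|\,d\lambda_i\le C\|\tilde f-f_i\|_{L^1(O'')},
$$
where the cube $O''$ depends only on $\chi$. Let $i\to\infty$, and then let $\tilde f\to f_*$ in $L^1(O'')$. We find that $\mu_*$-almost every $v$ is a period of $f_*$.

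The periods form a closed subgroup of $\R^d$. It is proper because $f_*$ is not constant. Hence some nontrivial character $e^{i\xi\cdot v}$ equals one on it, and $\hat\mu_*(k\xi)=\hat\mu_*(0)$ for all integers $k$. This contradicts the decay of $\hat\mu_*$.
\end{proof}

For $\rho>0$, let $\Theta_\rho$ be the closed $\rho$-neighborhood of $\Theta$ in the maximum norm.

\begin{theorem}[Resolution-uniform spectral gap]\label{thm:gap}
Under the assumptions of Theorem~\ref{thm:norm}, the following hold.
\begin{enumerate}
\item $\lim_N\Gap(P_N)>0$ if and only if $\acc(x)>0$ for every $x\in\Theta$.
\item In that case,
$\sup_{n\ge0}\|P_N^n-P^n\|_{L^2(\pi)\to L^2(\pi)}\le Ce^{-sN^\tau}$.
\item If $\Theta_\rho\subset(0,\infty)^d$ and
\begin{equation}\label{eq:step}
(hL)^2\sup_N\sup_{\Theta_\rho}|G_N|\le8\rho,
\end{equation}
then $\inf_{0\le N\le\infty}\Gap(P_N)>0$.
\end{enumerate}
\end{theorem}

The supremum in \eqref{eq:step} is finite, since $|Y_N|\le2\|\phi\|_\infty/(1-a)$.

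\begin{proof}
(i) By Theorem~\ref{thm:norm}, the limit is $\Gap(P)$. If $\acc$ has a zero, then $1$ is in the essential spectrum and the gap vanishes. Otherwise the essential spectrum is a compact subset of $[0,1)$. It then suffices to show that every real solution of $Pf=\pm f$ is constant.

For such an $f$, a stationary transition $(X_0,X_1)$ satisfies $\E|f(X_1)\mp f(X_0)|^2=0$. Since $k_\infty>0$, we get $f(x_L)=\pm f(x_0)$ for almost every trajectory with both ends in $\Theta$. Let $x$ be an interior point. By $\acc(x)>0$ and Lemma~\ref{lem:exception}, some trajectory without zero coordinates joins $x$ to an interior point. Apply Lemma~\ref{lem:rigid} to its reversal and to the indicators of $\{f>t\}$ and $\{\pm f>t\}$. For every $t$, the first indicator is locally constant almost everywhere on the connected interior of $\Theta$. Hence $f$ is constant.

(ii) For large $N$ we have $\|(P_N-\pi_N)^k\|\le C(1-s)^k$, and likewise for $P$. For $n\ge1$ write $P_N^n=\pi_N+(P_N-\pi_N)^n$. Telescoping gives
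$$
\|P_N^n-P^n\|\le Ca^N+Cn(1-s)^{n-1}e^{-sN^\tau}.
$$

(iii) For $x,y\in\Theta$, a trajectory from $x$ to $y$ is a solution of
$$
x_k=\Big(1-\frac kL\Big)x+\frac kLy+h^2\sum_{i=1}^{L-1}\frac{\min\{i,k\}(L-\max\{i,k\})}L\,G_N(x_i).
$$
The coefficients in the sum add up to $k(L-k)/2\le L^2/8$. By \eqref{eq:step} and Brouwer's theorem, there is a solution in $\Theta_\rho$ for every $N\le\infty$. Take $N=\infty$ and $y$ interior. Nearby momenta also lead into $\Theta$, so $\acc(x)>0$. By (i), the gaps have a positive limit.

It remains to treat each finite $N$ separately, by a covering argument as in \cite{DMS}. On trajectories from $x$ that stay in $\Theta_\rho$, the map $x_1\mapsto x_L$ is Lipschitz uniformly in $x$, its image contains $\Theta$, and $k_N$ is bounded below. A Lipschitz map increases volume by a bounded factor. Thus $P_N(x,\cdot)\ge\epsilon_N\pi_N$ for some $\epsilon_N>0$, and $\Gap(P_N)\ge\epsilon_N$.
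\end{proof}

\subsection{Uniform mixing on the whole orthant}

Let $\|\cdot\|_*$ be the operator norm from $L^\infty$ to $L^1(\pi)$. If an initial law $\nu$ satisfies $\nu\le M\pi$, then the total-variation distance between $\nu P'$ and $\nu P''$ is at most $M\|P'-P''\|_*$. This norm therefore measures convergence from warm starts.

\begin{theorem}[Warm-start mixing without truncation]\label{thm:orthant}
Assume \textup{(A1)} and \textup{(A2)}. Let $\Theta=(0,\infty)^d$, $\int_\Theta e^{-V}<\infty$ and $(hL)^2\Lip(\nabla V)\le1$. Then
$$
\lim_{\min\{n,N\}\to\infty}\|P_N^n-\pi_N\|_*=0,\qquad
\lim_{N\to\infty}\sup_{n\ge0}\|P_N^n-P^n\|_*=0.
$$
\end{theorem}

\begin{proof}
Take $x_1=t(1,\dots,1)$ with $t$ large. In the identity
$x_k=kx_1-(k-1)x_0-h^2\sum_{1\le i<k}(k-i)G_N(x_i)$,
use $\sum_{i<k}i(k-i)\le k^3/6$. Induction gives
\begin{equation}\label{eq:escape}
|x_k-kx_1|\le kt/4+O(1)\le kt/2,
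\end{equation}
uniformly for all $N$ and bounded $x_0$. The trajectory stays in $\Theta$, so $\acc>0$ everywhere. The proof of Theorem~\ref{thm:gap}(i) shows that $Pf=\pm f$ has only constant solutions.

For a compact box $\Theta'\subset\Theta$, invariance gives $\|Q_N-\one_{\Theta'}Q_N\one_{\Theta'}\|_*\le C\pi(\Theta\setminus\Theta')$. Theorem~\ref{thm:norm} applies to the truncated operator. It follows that $\|Q_N-Q\|_*\to0$, and by telescoping that $\|P_N^n-P^n\|_*\to0$ for each fixed $n$. It also follows that $Qg_n\to0$ in $L^2(\pi)$ whenever $|g_n|\le1$ and $g_n\to0$ weakly.

We claim that $\|P^n-\pi\|_*\to0$. If not, there are $\delta>0$ and mean-zero $f_n$ with $|f_n|\le1$ and $\|P^nf_n\|_2\ge\delta$. Some $g_n=P^kf_n$ with $k<n$ then satisfies
$$
\|g_n\|_2\ge\delta,\qquad\|g_n\|_2^2-\|Pg_n\|_2^2\le1/n.
$$
Every weak limit point $g$ has mean zero and satisfies $P^2g=g$, so it vanishes. Hence $Qg_n\to0$, and \eqref{eq:P} gives $\int\acc\,g_n^2\,d\pi\to0$. Since $\acc>0$ and $|g_n|\le1$, we get $\|g_n\|_2\to0$, a contradiction.

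Finally, $\|P_N^n-\pi_N\|_*$ is nonincreasing in $n$. For fixed $n$ it tends to $\|P^n-\pi\|_*$. This proves the first limit. The second follows from the first and from convergence at each fixed $n$.
\end{proof}

\subsection{Interpretation and limitations}

Theorem~\ref{thm:gap} cannot be deduced from convergence of the fields, and it does not extend to the whole orthant.

\begin{proposition}[Two ways to lose the gap]\label{prop:examples}
Let $d=1$.
\begin{enumerate}
\item Let $L=2$, and let the target be uniform on a compact interval. There are smooth proposal fields converging uniformly to zero whose samplers have gaps tending to zero, although the limiting sampler has a positive gap.
\item Let $\Theta=(0,\infty)$, $V(x)=x^2/2$, $\phi(x)=\cos2\pi x$, $c=b$, $\kappa>0$ and $hL\le1$. Then the Jackson samplers satisfy $\Gap(P_N)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\eta_N$ be smooth and one-periodic, with $|\eta_N|\le3$ and $\eta_N(y)=2y$ on $[0,1-1/N]$. Use the field $\eta_N(Nx)/(h^2N)$. Outside an event of probability $O(1/N)$, we have $x_2+x_0\in(2/N)\mathbb Z$. The function $\cos(\pi Nx)$ therefore has Dirichlet form $O(1/N)$, while its variance tends to $1/2$. The limiting sampler is Gaussian random-walk Metropolis on a compact interval, and it satisfies Doeblin's condition.

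(ii) For small $x>0$, a term with $b^nx\in[1/(2b),1/2]$ shows that $W(0)-W(x)\ge sx^\beta$. The closure identity $Y=(a^{-1}-1)W-a^{-1}\phi$ of \cite{DY} then gives $Y(x)\le-sx^\beta$. Since $|Y_N-Y|\le Ca^N$, we have $G_N\to-\infty$ uniformly on $I_N=[b^{-N/2},2b^{-N/2}]$. For $x_0\in I_N$ and bounded $p_0$, it follows that $x_1\to\infty$, and $x_L\to\infty$ by \eqref{eq:escape}. Hence $\sup_{I_N}\acc_N\to0$. Testing the Dirichlet form on $\one_{I_N}$ proves the assertion.
\end{proof}

Our hypotheses are narrower than those of the local theorem in \cite{DY}, which allows any locally uniformly convergent field with a continuous limit. Part (i) shows that some restriction is necessary. We do not claim that analyticity or (A2) is necessary. The proof uses $A'\ne0$, so it does not cover the additive quotient. It also does not cover the nonlinear likelihoods in the experiments of \cite{DY}. The constants depend on $d$, $h$ and $L$, and the lower bound on the gap is not explicit.

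\section{Conclusion}
\label{sec:conclusion}

For the nested Weierstrass targets, refinement stability of the Jackson sampler extends from single proposals to the whole chain. On compact boxes the transition operators converge in norm, and a uniform spectral gap is decided by the limiting acceptance probability alone. One step size and one trajectory length therefore serve at all resolutions. On the orthant, the singularity of the quotient at the origin can close the gap, but mixing from warm starts remains uniform.

\appendix

\section{Uniform oscillation estimates}

We prove Lemma~\ref{lem:osc}. Part (i) follows by summing $a^n\min\{1,b^n|v|\}$ and $(ab^2)^n$ over $n\le N$.

For (ii), put $\psi=\phi(c\,\cdot)-\phi$ and $E=\Lip(\psi)/(ab-1)$. With $Y_{-1}=0$,
\begin{equation}\label{eq:recursion}
Y_N(x)=Y_{n-1}(x)+a^nY_{N-n}(b^nx),\qquad\Lip Y_{n-1}\le E(ab)^n.
\end{equation}
By (A1), $|\Delta_tY(x)|>Et$ for some $x$ and $t>0$. Then \eqref{eq:recursion} gives $|\Delta_{tb^{-n}}Y(xb^{-n})|\ge sa^n$ for all $n$. On the other hand, a bounded function with $|\Delta_t^2Y|\le2Et$ for all $t>0$ has modulus of continuity $O(t\log(1/t))$, as one sees by iterating $\Delta_t=\frac12\Delta_{2t}-\frac12\Delta_t^2$. Since $ab>1$, these two statements are incompatible. Hence $|\Delta_t^2Y(x)|\ge2Et+3\epsilon$ for some $x$ and some $t,\epsilon>0$.

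By almost periodicity and uniform convergence, there are $H\ge1$ and $n_1$ such that every interval of length $H$ contains points $x,x+2t$ with $|\Delta_t^2Y_k(x)|\ge2Et+\epsilon$ for all $k\ge n_1$. Given $I$, take the least $n\ge0$ with $b^n|I|\ge H$. If $C_0=Hb^{n_1+1}$, then $N-n\ge n_1$. Now \eqref{eq:recursion} gives a second difference in $I$ of size at least $\epsilon a^n\ge s|I|^\beta$. Choose $N_0$ with $C_0b^{-N_0}\le1$.

For the remaining parts consider the functions
$$
Z(z)=a^{-N}[Y_N(y+b^{-N}z)-Y_N(y)],\qquad N_0\le N<\infty,\quad y\in\R.
$$
Their derivatives $\sum_{n\le N}(ab)^{n-N}\psi'(b^ny+b^{n-N}z)$ are holomorphic and uniformly bounded in a fixed strip. The family is normal, and by (ii) its closure contains no affine function. By compactness and the freedom in $y$, there is $m\ge2$ with
\begin{equation}\label{eq:jets}
\sum_{k=2}^m|Z^{(k)}(z)|\ge s\qquad(z\in\R).
\end{equation}

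For $z\in I$ and $|I|\le C_0$, we have $\osc_IZ\asymp\sum_{k=1}^m|Z^{(k)}(z)||I|^k$. For short $I$ this follows from equivalence of norms on polynomials, since \eqref{eq:jets} absorbs the Taylor remainder $O(|I|^{m+1})$. For the other $I$ both sides are comparable to one. Choosing $z\in I'\subset I$ gives regularity of $Y_N$ below the scale $C_0b^{-N}$. Parts (i) and (ii) give it above that scale, and an intermediate interval joins the two ranges. The inequalities pass to uniform limits, which proves (iii).

By \eqref{eq:jets} and the bounds on higher derivatives, a unit interval splits into boundedly many pieces, on each of which one derivative of $Z'$ of order between $1$ and $m-1$ is bounded away from zero. The same holds for $\Delta_vZ/v$ when $|v|\le s_0$. The standard sublevel estimate states that $|F^{(k)}|\ge1$ on an interval implies $|\{|F|\le\delta\}|\le C_k\delta^{1/k}$ there. This gives (iv) on intervals. The Haar bound follows by weak convergence, because the set is open.

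Part (v) follows from (ii) if $|I|\ge C_0b^{-N}$. Otherwise use (iv) with $t=0$ and $v=\min\{|I|,s_0b^{-N}\}$. \qed

\section{Flattening for regular functions}

Lemma~\ref{lem:flat} is a form of the flattening theorems in \cite{RoS,Kh}. We include a direct proof. Normalize $\rho=1$ and assume $\epsilon<1/2$. Let $D$ be a large integer, $k=D^2$ and $\rho_n=D^{-n}$. Partition the domain into the maximal dyadic subintervals on which $\osc F\le\rho_n$. These partitions are nested. By regularity, $\osc F\ge s\rho_n$ on each cell. The variance of $F$ on a cell is at least $s\rho_n^2$, since $F$ stays close to each of its extreme values on a fixed proportion of the cell.

Let $S$ be the sum of the values of $F$ at $k$ independent uniform points. Let $\mathcal F_n$ record their cells at stage $n$. For $t\in\R$ put
$$
X_n=\frac{\E[S\mid\mathcal F_n]-t}{D\rho_n},\qquad X_{n+1}=D(X_n+\xi_n).
$$
Given $\mathcal F_n$, the variable $\xi_n$ is a sum of $D^2$ independent centered variables. Each is bounded by $1/D$ and has variance at least $(s-D^{-2})/D^2$. By the Berry--Esseen theorem, $\xi_n$ lies in any interval of length $1/D$ with conditional probability at most $C/D$, where $C$ is independent of $D$. Combining this with Hoeffding's inequality, we get
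$$
\E[e^{-|X_{n+1}|}\mid\mathcal F_n]\le\min\big\{C/D,\ 2e^{-X_n^2/8}+e^{-D|X_n|/2}\big\}\le D^{2\epsilon-1}e^{-|X_n|}.
$$
The last step uses $\min\{x,y\}\le x^{1-\epsilon}y^\epsilon$ and holds once $D$ is large in terms of $M$ and $\epsilon$. Fix such a $D$. Then $\E e^{-|X_n|}\le\rho_n^{1-2\epsilon}$.

If $|S-t|\le\rho_n$, then $|X_n|\le2D$. Hence $\Prob(|S-t|\le r)\le Cr^{1-2\epsilon}$ for all $t$ and $r>0$. By \eqref{eq:fejer}, $\int_{-2X}^{2X}|\hat\sigma|^{2k}\le CX^{2\epsilon}$. Since $|\hat\sigma|$ is $1$-Lipschitz, the set $\{|\eta|\le X:|\hat\sigma(\eta)|>\delta\}$ is covered by $C\delta^{-2k-1}X^{2\epsilon}$ unit intervals. Take $\delta=X^{-\epsilon/(2k+1)}$ and replace $\epsilon$ by $\epsilon/3$. \qed

\begin{thebibliography}{99}

\bibitem{AP} Y.~F. Atchad\'e and F.~Perron, \emph{On the geometric ergodicity of Metropolis--Hastings algorithms}, Statistics 41 (2007).

\bibitem{BKS} S.~Baker, O.~Khalil and T.~Sahlsten, \emph{Fourier decay from $L^2$-flattening}, arXiv:2407.16699.

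\bibitem{BH} T.~Bousch and Y.~Heurteaux, \emph{Caloric measure on domains bounded by Weierstrass-type graphs}, Ann. Acad. Sci. Fenn. Math. 25 (2000).

\bibitem{CDWY} Y.~Chen, R.~Dwivedi, M.~J. Wainwright and B.~Yu, \emph{Fast mixing of Metropolized Hamiltonian Monte Carlo: benefits of multi-step gradients}, J. Mach. Learn. Res. 21 (2020).

\bibitem{Dau} I.~Daubechies, \emph{Ten Lectures on Wavelets}, SIAM, 1992.

\bibitem{DY} Z.~Deng and X.~Yang, \emph{Posterior convergence without force convergence: resolution-stable sampling for rough Bayesian inverse problems}, arXiv:2608.18365.

\bibitem{DMS} A.~Durmus, \'E.~Moulines and E.~Saksman, \emph{On the convergence of Hamiltonian Monte Carlo}, arXiv:1705.00166.

\bibitem{HL} T.-Y. Hu and K.-S. Lau, \emph{Fractal dimensions and singularities of the Weierstrass type functions}, Trans. Amer. Math. Soc. 335 (1993).

\bibitem{KMY} J.~L. Kaplan, J.~Mallet-Paret and J.~A. Yorke, \emph{The Lyapunov dimension of a nowhere differentiable attracting torus}, Ergodic Theory Dynam. Systems 4 (1984).

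\bibitem{Kh} O.~Khalil, \emph{Exponential mixing via additive combinatorics}, arXiv:2305.00527.

\bibitem{LSS} G.~Leclerc, M.~Sabri and T.~Sahlsten, \emph{Arbitrarily fast quantum dispersion in long-range crystals}, arXiv:2608.27326.

\bibitem{Liu} P.~Liu, \emph{Assouad dimension of graphs and level sets of Weierstrass-type functions}, arXiv:2612.29301.

\bibitem{PS} P.~Plech\'a\v c and G.~Simpson, \emph{Sampling from rough energy landscapes}, Commun. Math. Sci. 18 (2020).

\bibitem{RT} G.~O. Roberts and R.~L. Tweedie, \emph{Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms}, Biometrika 83 (1996).

\bibitem{RoS} E.~Rossi and P.~Shmerkin, \emph{On measures that improve $L^q$ dimension under convolution}, Rev. Mat. Iberoam. 36 (2020).

\bibitem{RS} D.~Rudolf and N.~Schweizer, \emph{Perturbation theory for Markov chains via Wasserstein distance}, Bernoulli 24 (2018).

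\end{thebibliography}
\end{document}
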